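\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cl}{\mathit{cl}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\pref}{\mathit{pref}}
\newcommand{\grd}{\mathit{grd}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\p}[1]{\textup{\textbf{(#1)}}}

\title{On Robust Defense for Strong and Weak Admissibility\\ in Non-Flat Assumption-Based Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit strong and weak admissibility in finite, possibly non-flat assumption-based argumentation (ABA). Berthold, Bl\"umel and Rapberger collected desiderata for both notions, reported a trade-off between them, and asked for a weak semantics that meets more of them. We show that classical defense cannot give both existence of extensions and the fundamental lemma, and replace it by \emph{robust defense}. On admissible sets, this is the greatest notion of defense that has two monotonicity properties of the classical one and satisfies the weakened fundamental lemma. We then define strong and weak semantics that judge a set by its closure and agree with the known ones on flat frameworks. The strong semantics satisfies all ten of its desiderata, including modularization. The weak semantics satisfies seven of its eight desiderata, where the earlier one satisfies three, and no generalization of flat weak admissibility satisfies all eight. Here the fundamental lemma refers to robust defense, strengthening refers to the matching notion of admissibility, and the reduct treats a fact, that is, an assumption derivable from the empty set, as true even if it is attacked. If no fact is attacked, the last convention is not needed and all our complete extensions are closed.
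\end{abstract}

\section{Introduction}

Formal argumentation studies which positions can be upheld in the face of conflicting information. In assumption-based argumentation (ABA)~\cite{BDKT97}, a position is a set of assumptions, and it attacks an assumption by deriving its contrary. Most semantics start from \emph{admissibility}~\cite{Dung95}: a position must be free of conflict and answer its attackers. Much of the theory rests on Dung's fundamental lemma, by which an admissible set can absorb whatever it defends.

Two variants of this notion are well established. \emph{Strong admissibility}~\cite{BG07,Cam14} excludes circular defense. \emph{Weak admissibility}~\cite{BBU20a} disregards attackers that cannot themselves be accepted. Both are closely tied to \emph{modularization}~\cite{BBU20b}, which says that an extension can be enlarged by evaluating the undecided remainder of the framework, called the reduct. Bl\"umel, K\"onig and Ulbricht~\cite{BKU24} brought weak admissibility to flat ABA, where no rule derives an assumption.

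Berthold, Bl\"umel and Rapberger~\cite{BBR25} extended both variants to non-flat ABA and tested them against a list of desiderata. Their best result on the strong side (Theorem~7.8 there) states eight of ten properties for strongly $\Gamma$-admissible semantics; modularization and the fundamental lemma are missing. Their weak semantics satisfies three of eight properties (Theorem~6.9 there). They conclude that closedness trades off against the general properties, and leave open how more of the weak desiderata can be secured.

Other repairs of non-flat ABA concern the classical semantics. Heyninck and Arieli~\cite{HA24} obtain existence of complete labellings and a unique grounded labelling by using six labels. Berthold, Rapberger and Ulbricht~\cite{BRU24} propose $\Gamma$- and $\Delta$-semantics, and introduce the bipolar set-based frameworks (BSAFs) in which we work. Splitting theorems for classical BSAF semantics appear in~\cite{BBBR26}. For a related formalism with acyclic supports and unattacked strict arguments, Cramer and Friese~\cite{CF26} obtain closed preferred labellings and a unique grounded one.

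We locate the difficulty in the notion of defense. Accepting an assumption commits us to what it derives, so those consequences should be defended too. This idea is not new: versions of it underlie mediated attacks~\cite{BGTV10}, the $\Delta$-semantics of~\cite{BRU24} and the labellings of~\cite{CF26}. We apply it in \emph{every context that has not yet been refuted}, and prove that this quantification is forced. In addition, we judge a set by its closure instead of requiring it to be closed.

Our contributions, all for finite frameworks, are the following.
\begin{itemize}
\item We show that, with classical defense, no conflict-free semantics both has an extension on every framework and satisfies even the weakened fundamental lemma. Our examples also refute parts of Theorem~7.8 and two modularization claims of~\cite{BBR25} as stated there. \hfill Section~\ref{sec:desiderata}
\item We introduce \emph{robust defense}. On admissible sets, it is the greatest notion of defense that restores the weakened fundamental lemma, subject to two monotonicity conditions. \hfill Section~\ref{sec:defense}
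\item We define a strong semantics that satisfies \emph{all ten} desiderata, with the fundamental lemma taken for robust defense and strengthening taken for the matching admissibility notion. If no assumption derivable from $\emptyset$ is attacked, we can insist on closed, classically admissible sets and need only weaken the fundamental lemma. \hfill Section~\ref{sec:strong}
\item We define a weak semantics that satisfies \emph{seven of the eight} desiderata on all ABA frameworks, again with robust defense. We also determine exactly which sets of these desiderata a generalization of flat weak admissibility can satisfy. Ours is the unique largest one. \hfill Section~\ref{sec:weak}
\end{itemize}
Modularization refers to the reduct of~\cite{BBR25}, with one convention for sets whose closure attacks itself (Definition~\ref{def:reduct}). Proofs are in the appendix. Item numbers of~\cite{BBR25} refer to the arXiv version.

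\section{Background}

\subsection{Assumption-based Argumentation}

An \emph{ABA framework} (ABAF) $\D=(\mathcal L,\mathcal R,\mathcal A,\overline{\phantom{a}})$ has a finite set $\mathcal L$ of atoms, a finite set $\mathcal R$ of rules $p_0\leftarrow p_1,\dots,p_n$ with $n\ge0$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary $\overline a\in\mathcal L$ for each $a\in\mathcal A$. For $T\subseteq\mathcal A$, we write $T\vdash p$ if there is a finite tree of rule applications with root $p$ whose open leaves carry exactly the labels in $T$. For $B\subseteq\mathcal A$, the ABAF $\D{\downarrow_B}$ has the same rules but only $B$ as assumptions.

\subsection{Bipolar Set-based Abstract Argumentation}

A \emph{BSAF}~\cite{BRU24} is a triple $F=(A,R,S)$ with a finite set $A$ of arguments, attacks $R\subseteq2^A\times A$ and supports $S\subseteq2^A\times A$. We call $(T,h)\in R\cup S$ a \emph{link} with tail $T$ and head $h$. An ABAF $\D$ is evaluated through the BSAF $F_\D$ on $\mathcal A$ that has an attack $(T,h)$ whenever $T\vdash\overline h$ and a support $(T,h)$ whenever $T\vdash h$.

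A set $E$ \emph{attacks} $h$ if $(T,h)\in R$ for some $T\subseteq E$, and $E^+$ collects all such $h$. It attacks a set if it attacks one of its members, and it is \emph{conflict-free} if it does not attack itself. It is \emph{closed} if it contains the head of every support whose tail it contains. The least closed superset of $E$ is $\cl(E)$. Classical defense is given by
\[
\Gamma(E)=\{a\in A\mid E\text{ attacks every closed set that attacks }a\}.
\]
A closed, conflict-free set $E$ is \emph{admissible} ($E\in\adm(F)$) if $E\subseteq\Gamma(E)$, and \emph{complete} ($E\in\com(F)$) if $E=\Gamma(E)$. Subscripts indicate the framework where needed.

The members of $K=\cl(\emptyset)$ are the \emph{facts} of $F$. We call $F$
\begin{itemize}
\item \emph{flat} if every set is closed;
\item \emph{fact-free} if $K=\emptyset$;
\item \emph{regular} if, for every attack (support) $(T,h)$, the pair $(T\setminus K,h)$ is also an attack (support).
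\end{itemize}
Each condition implies the next. Every $F_\D$ is regular, since a leaf labelled with a fact can be replaced by a derivation of that fact from $\emptyset$.

\begin{definition}\label{def:reduct}
Let $E\subseteq A$, $C=\cl(E)$ and $O=C^+\setminus C$. A link is \emph{live} if its tail avoids $O$. The \emph{reduct} $F^E$ has the arguments $A^E=A\setminus(C\cup O)$ and the following links.
\begin{itemize}
\item Each live attack (support) $(T,h)$ with $h\in A^E$ gives the attack (support) $(T\setminus C,h)$.
\item Each live support $(T,h)$ with $h\in O$ gives the attacks $(T\setminus C,t)$ for $t\in T\setminus C$, called \emph{constraints}.
\end{itemize}
\end{definition}

This is the construction described in Section~4 of~\cite{BBR25}, which uses $C^+$ in place of $O$. The two agree whenever $C$ is conflict-free. Otherwise some argument is both true and defeated, and we let it count as true. For the extensions introduced in this paper, this can only happen to an attacked fact.

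We recall the semantics of~\cite{BBR25}, the strong ones in their constructive form. A conflict-free set is \emph{strongly defended} if it can be listed as $a_1,\dots,a_n$ with $a_i\in\Gamma(\{a_1,\dots,a_{i-1}\})$ for all $i$. Such a set $E$ is \emph{strongly admissible} ($E\in\adm^s(F)$) if it is closed, and \emph{strongly $\Gamma$-admissible} if $\cl(E)\cap\Gamma(E)\subseteq E$. In both cases, completeness adds the condition $\Gamma(E)\subseteq E$.

A closed, conflict-free set $E$ is \emph{weakly admissible} ($E\in\adm^w(F)$) if there is no $E'\in\adm^w(F^E)$ such that $E\cup E'$ attacks $E$. It \emph{weakly defends} $X$ if, for every closed attacker $Z$ of $X$ that $E$ does not attack, no $E'\in\adm^w(F^E)$ has $Z\subseteq E\cup E'$, and $X$ lies in a weakly admissible set. It is \emph{weakly complete} if it weakly defends no proper superset.

\section{Desiderata and Two Obstacles}\label{sec:desiderata}

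A \emph{family} consists of semantics $\adm^x$ and $\com^x$ on BSAFs and a defense operator $\delta$. Its preferred extensions $\pref^x$ are the maximal sets in $\adm^x$, and its grounded extensions $\grd^x$ are the minimal sets in $\com^x$. A strong (weak) family is \emph{conservative} if, on flat BSAFs, it coincides with the strong (weak) semantics above and $\delta=\Gamma$. The following desiderata are those of~\cite{BBR25}, where $\delta=\Gamma$ throughout.

\paragraph{Global Desiderata}
\begin{description}
\item[\p{F}] Fundamental lemma: $E\in\adm^x(F)$ and $a\in\delta(E)$ imply $E\cup\{a\}\in\adm^x(F)$.
\item[\p{WF}] Weakened fundamental lemma: under the same premises, $E\cup\{a\}$ lies in a member of $\adm^x(F)$.
\item[\p{NE}] Non-emptiness: each of the four semantics has an extension.
\item[\p{SR}] Semantics relations: $\pref^x(F)\subseteq\com^x(F)\subseteq\adm^x(F)$.
\item[\p{MC}] Maximal complete: $\pref^x(F)$ consists of the maximal members of $\com^x(F)$.
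\item[\p{M}] Modularization: for each of the four semantics $\sigma$, $E\in\sigma(F)$ and $E'\in\sigma(F^E)$ imply $E\cup E'\in\sigma(F)$.
\end{description}
Clearly \p{F} implies \p{WF}. By finiteness, \p{SR} implies \p{MC}.

\paragraph{Strong Admissibility Desiderata}
A strong family is measured against the six global desiderata and four more.
\begin{description}
\item[\p{S}] Strengthening: its extensions satisfy the underlying non-strong notion of admissibility. In~\cite{BBR25}, this is $\adm$ for strong admissibility and $\Gamma$-admissibility for strong $\Gamma$-admissibility.
\item[\p{UM}] Unique maximum: $\adm^x(F)$ has a greatest member.
\item[\p{URM}] Unique relative maximum: every admissible set has a greatest subset in $\adm^x(F)$.
\item[\p{CC}] Complete containment: every member of $\adm^x(F)$ lies in every complete set.
\end{description}

\paragraph{Weak Admissibility Desiderata}
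A link $(T,h)$ with $T\ne\emptyset$ is \emph{paradoxical} if each $t\in T$ has an attack $(T',t)$ with $\emptyset\ne T'\subseteq T$, where $h\notin T'$ is required if the link is an attack. A weak family is measured against \p{F}, \p{NE}, \p{SR}, \p{MC}, \p{M} and three more desiderata.
\begin{description}
\item[\p{L}] Liberalization: $\adm(F)\subseteq\adm^x(F)$.
\item[\p{PRS}] Paradoxical attacks and supports: deleting a paradoxical link preserves $\adm^x(F)$.
\item[\p{PA}] Paradoxical assumptions: $\{a\}\vdash\overline a$ implies $\adm^x(\D)=\adm^x(\D{\downarrow_{\mathcal A\setminus\{a\}}})$.
\end{description}

\paragraph{The Obstacles}
Classical defense allows a set to answer an attacker by refuting one of its consequences. The attacker itself may then still count as defended.

\begin{example}\label{ex:one}
Take the assumptions $a,b,c,g$ with rules $\overline a\leftarrow b$, $\overline c\leftarrow g$ and $c\leftarrow b$. Writing $\to$ for attack and $\Rightarrow$ for support, and omitting the trivial supports $(\{x\},x)$, we obtain
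\[
F_1:\qquad a\longleftarrow b\Longrightarrow c\longleftarrow g .
\]
Both $b$ and $g$ are unattacked. Every closed attacker of $a$ contains $c$, so $a\in\Gamma(\{g\})$. Hence every set $E$ with $\Gamma(E)\subseteq E$ contains both $a$ and $b$.
\end{example}

Under \p{WF}, a maximal extension contains all it defends. The example thus proves the following.

\begin{proposition}\label{prop:obstacle}
No non-empty collection of conflict-free sets of $F_1$ satisfies \p{WF} with $\delta=\Gamma$.
\end{proposition}

So relaxing closedness cannot suffice. In particular, the strongly $\Gamma$-admissible sets of $F_1$ are $\emptyset$, $\{b\}$, $\{g\}$, $\{g,a\}$ and $\{g,b\}$. Two are maximal and none is complete. With the definitions as printed, the claims \p{WF}, \p{UM}, \p{NE}, \p{SR} and \p{MC} in Theorem~7.8 of~\cite{BBR25} therefore fail.

The second obstacle is that an attacker can gain consequences in the reduct. A similar effect is noted for splitting in Example~40 of~\cite{BBBR26}.

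\begin{example}\label{ex:two}
Obtain $F_2$ from $F_1$ by adding an argument $e$ and replacing the support $(\{b\},c)$ by $(\{b,e\},c)$. Then $\{e\}\in\adm^s(F_2)$, $F_2^{\{e\}}=F_1$ and $\{g,a\}\in\adm^s(F_1)$. But $\{e,g,a\}$ is not even admissible in $F_2$, where $\{b\}$ is a closed, unattacked attacker of $a$. Thus neither $\adm$ nor $\adm^s$ satisfies modularization, contrary to Propositions~4.6 and~5.5 of~\cite{BBR25}.
\end{example}

In view of these examples, we prove all the properties of the reduct and of the semantics that we use.

\section{Moves and the BSAF Reduct}\label{sec:reduct}

Our semantics judge a set by what it commits us to. Facts belong to every closure, so a set will answer only for those facts that it explicitly contains.

\begin{definition}
The \emph{commitments} of $E\subseteq A$ are $N(E)=E\cup(\cl(E)\setminus K)$. A \emph{move} from a closed set $C$ is a closed set $D\supseteq C$ that does not attack $D\setminus C$.
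\end{definition}

Note that $N(E)=E$ if $E$ is closed, and $N(E)=\cl(E)$ if $F$ is fact-free. A move may attack earlier choices, but not what it adds. The reduct preserves moves exactly.

\begin{lemma}\label{lem:reduct}
Let $E\subseteq A$, $C=\cl(E)$ and $G=F^E$. Call $Q\subseteq A^E$ \emph{liftable} if $C\cup Q$ is closed in $F$.
\begin{enumerate}
\item A liftable set $Q$ is closed in $G$, and it attacks $h\in A^E$ in $G$ iff $C\cup Q$ attacks $h$ in $F$. In particular, $G$ is fact-free.
\item If $Q$ is liftable, the moves from $C\cup Q$ in $F$ are exactly the sets $C\cup Y$, where $Y$ is a move from $Q$ in $G$.
\item If $P\subseteq A^E$ and $\cl_G(P)$ is conflict-free in $G$, then $\cl_F(E\cup P)=C\cup\cl_G(P)$ and $N_F(E\cup P)=N_F(E)\cup\cl_G(P)$.
\end{enumerate}
\end{lemma}

\section{Robust Defense}\label{sec:defense}

An attack on a fact hits every closed set at once, so we do not count it as a counter-attack. Apart from this, the first two items below restate classical defense. The third item is the new condition.

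\begin{definition}
Let $F=(A,R,S)$ be a BSAF and $E\subseteq A$.
\begin{itemize}
\item A set $X$ \emph{survives} $E$ if $X$ is closed and $\cl(E)$ does not attack $X\setminus K$.
\item $\Gamma^\circ(E)$ is the set of arguments that are attacked by no set surviving $E$.
\item $E$ \emph{robustly defends} $a$, written $a\in\Phi(E)$, if $a\in\Gamma^\circ(E)$ and
\[
\cl(X\cup\{a\})\setminus X\ \subseteq\ \Gamma^\circ(E)\qquad\text{for every }X\supseteq E\text{ that survives }E.
\]
\end{itemize}
We call $E$ \emph{coherent} if $\cl(E)$ survives $E$. It is \emph{$\Phi$-admissible} ($E\in\adm_\Phi(F)$) if it is coherent and $N(E)\subseteq\Gamma^\circ(E)$.
\end{definition}

\begin{example}
In $F_1$, the argument $b$ brings along the undefended $c$. Thus $\Phi(\emptyset)=\{g\}$ and $\Phi(\{g\})=\Phi(\{g,a\})=\{g,a\}$. In $F_2$, the context $X=\{b\}$ shows that $e\notin\Phi(\emptyset)$.

A supporting argument may also be merely postponed. For $\{p,p'\}\Rightarrow q$ and $s\to r\to q$, we get $\Phi(\emptyset)=\{s\}$ and $\Phi(\{s\})=\{s,p,p',q\}$.
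\end{example}

Among closed sets, admissibility is unchanged, and the fundamental lemma now holds.

\begin{proposition}\label{prop:fl}
For every BSAF $F$:
\begin{enumerate}
\item $\Gamma^\circ$ and $\Phi$ are monotone. If $F$ is flat, both equal $\Gamma$.
\item $\Phi$-admissible sets are conflict-free, and the closed ones are exactly the admissible sets.
\item $\emptyset\in\adm_\Phi(F)$. If $E\in\adm_\Phi(F)$ and $a\in\Phi(E)$, then $E\cup\{a\}\in\adm_\Phi(F)$.
\end{enumerate}
\end{proposition}

Quantifying over all surviving contexts may look overly cautious. To see that it is forced, consider operators $\delta$ that assign a set $\delta_F(E)\subseteq A$ to each BSAF $F$ and each closed set $E$, and the following conditions.
\begin{description}
\item[\p{D1}] If $E\subseteq E'$, then $\delta_F(E)\subseteq\delta_F(E')$.
\item[\p{D2}] If $F'$ arises from $F$ by deleting attacks whose tails are not contained in $E$, then $\delta_F(E)\subseteq\delta_{F'}(E)$.
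\item[\p{D3}] If $E\in\adm(F)$ and $a\in\delta_F(E)$, then $E\cup\{a\}$ lies in an admissible set.
\end{description}
Classical defense satisfies \p{D1} and \p{D2}, but not \p{D3}.

\begin{theorem}\label{thm:greatest}
$\Phi$ satisfies \p{D1}--\p{D3}. If $\delta$ satisfies \p{D1}--\p{D3}, then $\delta_F(E)\subseteq\Phi_F(E)$ for every BSAF $F$ and every $E\in\adm(F)$.
\end{theorem}

\section{Strong Admissibility}\label{sec:strong}

\subsection{Strong $\Phi$-Admissibility for BSAFs}

\begin{definition}
A set $E$ is \emph{strongly $\Phi$-admissible} ($E\in\adm^s_\Phi(F)$) if it can be listed as $a_1,\dots,a_n$ with $a_i\in\Phi(\{a_1,\dots,a_{i-1}\})$ for all $i$. It is \emph{strongly $\Phi$-complete} if moreover $\Phi(E)\subseteq E$. With $\delta=\Phi$, these semantics form the \emph{strong $\Phi$-family}.
\end{definition}

The next lemma removes the obstacle of Example~\ref{ex:two}. Whatever a surviving set gains by being joined with a strongly $\Phi$-admissible set is already defended.

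\begin{lemma}\label{lem:absorb}
If $E\in\adm^s_\Phi(F)$ and $X$ survives $E$, then $\cl(X\cup E)\setminus X\subseteq\Gamma^\circ(E)$, and $\cl(X\cup E)$ survives $E$.
\end{lemma}

\begin{proposition}\label{prop:smod}
If $E\in\adm^s_\Phi(F)$ and $E'\in\adm^s_\Phi(F^E)$, then $E\cup E'\in\adm^s_\Phi(F)$.
\end{proposition}

We arrive at our first main result.

\begin{theorem}\label{thm:strong}
The strong $\Phi$-family is conservative. On all BSAFs it satisfies \p{M}, \p{F}, \p{WF}, \p{NE}, \p{SR}, \p{MC}, \p{UM}, \p{URM} and \p{CC}, and it satisfies \p{S} with respect to $\adm_\Phi$. Its only complete, preferred and grounded extension is the least fixed point of $\Phi$.
\end{theorem}

Strengthening with respect to $\adm$ is incompatible with \p{NE}, and so is closedness of all conflict-free extensions, because $K$ may attack itself. Attacked facts are the only impediment. Call $E$ \emph{almost closed} if every member of $\cl(E)\setminus E$ is a fact that is the head of some attack.

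\begin{corollary}\label{cor:closed}
Restrict the strong $\Phi$-family to almost closed sets. Then Theorem~\ref{thm:strong} still holds, except that \p{F} is weakened to \p{WF} and \p{URM} refers to $\adm$. If no fact of $F$ is attacked, the remaining extensions are closed and belong to $\adm^s(F)\subseteq\adm(F)$.
\end{corollary}

\subsection{Consequences for ABA}

Theorem~\ref{thm:strong} and Corollary~\ref{cor:closed} apply to every ABAF through $F_\D$. For ABAFs, they do not depend on our convention in Definition~\ref{def:reduct}.

\begin{proposition}\label{prop:literal}
For regular BSAFs, hence for ABAFs, \p{M} in Theorem~\ref{thm:strong} and Corollary~\ref{cor:closed} also holds if the reduct is formed with $C^+$ in place of $O$.
\end{proposition}

The quantification over contexts has a computational price.

\begin{proposition}\label{prop:conp}
Given a BSAF or an ABAF and an argument $a$, it is coNP-complete to decide whether $a$ lies in a strongly $\Phi$-admissible set.
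\end{proposition}

\section{Weak Admissibility}\label{sec:weak}

\subsection{Weak $\Phi$-Admissibility for BSAFs}

Lemma~\ref{lem:reduct} lets us carry out the recursion behind weak admissibility inside $F$.

\begin{definition}
For a closed set $C$, the set $W(C)$ of \emph{safe moves} consists of $C$ and all closed $D\supsetneq C$ such that no member of $W(D)$ attacks $D\setminus C$.
\end{definition}

The recursion is on $|A\setminus C|$. Since $D\in W(D)$, every safe move is a move. The first item below adapts the modularization argument of~\cite{BBU20b,BBR25}.

\begin{lemma}\label{lem:safe}
For every BSAF $F$:
\begin{enumerate}
\item If $D\in W(C)$, then $W(D)\subseteq W(C)$.
\item In the setting of Lemma~\ref{lem:reduct}, $W_F(C\cup Q)=\{C\cup Y\mid Y\in W_G(Q)\}$ for every liftable $Q$.
\end{enumerate}
\end{lemma}

Call a fact \emph{contested} if some member of $W(K)$ attacks it.

\begin{definition}\label{def:weak}
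A set $E$ is \emph{weakly $\Phi$-admissible} ($E\in\adm^w_\Phi(F)$) if no member of $W(\cl(E))$ attacks $N(E)$. Such a set
\begin{itemize}
\item \emph{weakly $\Phi$-defends} $X\supseteq E$ if no member of $W(\cl(E))$ attacks $N(X)$, and $X$ lies in a weakly $\Phi$-admissible set;
\item is \emph{weakly $\Phi$-complete} ($E\in\com^w_\Phi(F)$) if, for every $X$ that it weakly $\Phi$-defends, $X\setminus E$ consists of contested facts.
\end{itemize}
With $\delta=\Phi$, these semantics form the \emph{weak $\Phi$-family}.
\end{definition}

Weakly $\Phi$-admissible sets are coherent and conflict-free, since $\cl(E)\in W(\cl(E))$. Contested facts are optional in complete extensions because they occur in no reduct, although a later choice may still rescue them. The new family stays close to the earlier one.

\begin{proposition}\label{prop:compare}
For every BSAF $F$:
\begin{enumerate}
\item $\adm^w(F)$ consists of the closed members of $\adm^w_\Phi(F)$.
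\item If $E\in\com^w_\Phi(F)$, then $\cl(E)\setminus E$ consists of contested facts.
\item If no fact is attacked, then $\com^w_\Phi(F)\subseteq\adm^w(F)$ and $\pref^w_\Phi(F)=\pref^w(F)$.
\end{enumerate}
\end{proposition}

\begin{example}
In $F_1$, both $\adm^w$ and $\adm^w_\Phi$ consist of the subsets of $\{g,a\}$. None of them is weakly complete; in particular, $\{g,a\}$ weakly defends $\{g,a,b\}$. The only weakly $\Phi$-complete set is $\{g,a\}$.
\end{example}

\begin{proposition}\label{prop:wmod}
The weak $\Phi$-family satisfies \p{M} on all BSAFs. Conversely, if $E'\subseteq A^E$ and $E,\,E\cup E'\in\adm^w_\Phi(F)$, then $E'\in\adm^w_\Phi(F^E)$.
\end{proposition}

Paradoxical links are harmless, and so are self-attackers that no other arguments support.

\begin{proposition}\label{prop:paradox}
All four semantics of the weak $\Phi$-family are preserved by
\begin{enumerate}
\item deleting a paradoxical link from a regular BSAF;
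\item deleting an argument $a$, together with all links involving it, if $(\{a\},a)\in R$ and $A\setminus\{a\}$ is closed.
\end{enumerate}
\end{proposition}

\subsection{Consequences for ABA}

Our second main result adds \p{F}, \p{NE}, \p{SR} and \p{MC} to the three properties in Theorem~6.9 of~\cite{BBR25}.

\begin{theorem}\label{thm:weak}
The weak $\Phi$-family is conservative. It satisfies \p{L}, \p{M}, \p{F}, \p{NE}, \p{SR} and \p{MC} on all BSAFs, and \p{PRS} on all regular BSAFs. Hence it satisfies all seven on every ABAF. It also satisfies \p{PA} for every assumption that is not derivable from the other assumptions.
\end{theorem}

No choice of semantics or defense operator can secure the eighth desideratum as well.

\begin{theorem}\label{thm:classify}
Let $\mathcal P$ be a subset of the eight desiderata for weak families. Some conservative family satisfies $\mathcal P$ on all ABAFs iff $\mathcal P$ contains neither both \p{PA} and \p{L} nor both \p{PA} and \p{M}. In particular, the seven desiderata of Theorem~\ref{thm:weak} form the unique largest satisfiable set.
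\end{theorem}

Outside ABA, the regularity assumption for \p{PRS} cannot be dropped either.

\begin{proposition}\label{prop:regular}
No conservative weak family with conflict-free extensions satisfies \p{NE}, \p{M} and \p{PRS} on all BSAFs.
\end{proposition}

\section{Conclusion}

Classical defense rules out the desiderata of~\cite{BBR25} already on four assumptions. With robust defense, and with sets judged by their closure, all ten strong desiderata and seven of the eight weak ones hold for finite non-flat ABA. The eighth is incompatible with liberalization and with modularization in every conservative family. This answers the question in~\cite{BBR25} of how many weak desiderata can be met. If no fact is attacked, closedness and modularization can be had together with the other strong desiderata, with the fundamental lemma in its weakened form.

Robust defense is cautious, and reasoning with the strong semantics is coNP-complete. By Theorem~\ref{thm:greatest}, an operator that defends more on admissible sets must give up one of \p{D1}--\p{D3}. It would be interesting to find tractable approximations that keep modularization, and to relate robust defense to the labellings of~\cite{HA24}.

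\begin{thebibliography}{99}
\bibitem{BG07} P.~Baroni and M.~Giacomin. On principle-based evaluation of extension-based argumentation semantics. \emph{Artificial Intelligence} 171, 2007.
\bibitem{BBU20a} R.~Baumann, G.~Brewka and M.~Ulbricht. Revisiting the foundations of abstract argumentation -- semantics based on weak admissibility and weak defense. \emph{Proc.\ AAAI}, 2020.
\bibitem{BBU20b} R.~Baumann, G.~Brewka and M.~Ulbricht. Comparing weak admissibility semantics to their Dung-style counterparts -- reduct, modularization, and strong equivalence in abstract argumentation. \emph{Proc.\ KR}, 2020.
\bibitem{BBBR26} M.~Berthold, L.~Bl\"umel, G.~Buraglio and A.~Rapberger. Splitting argumentation frameworks with collective attacks and supports. arXiv:2604.28112, 2026.
\bibitem{BBR25} M.~Berthold, L.~Bl\"umel and A.~Rapberger. On strong and weak admissibility in non-flat assumption-based argumentation. \emph{Proc.\ KR}, 2025. arXiv:2508.11182.
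\bibitem{BRU24} M.~Berthold, A.~Rapberger and M.~Ulbricht. Capturing non-flat assumption-based argumentation with bipolar SETAFs. \emph{Proc.\ KR}, 2024.
\bibitem{BKU24} L.~Bl\"umel, M.~K\"onig and M.~Ulbricht. Weak admissibility for ABA via abstract set-attacks. \emph{Proc.\ KR}, 2024.
\bibitem{BGTV10} G.~Boella, D.~Gabbay, L.~van der Torre and S.~Villata. Support in abstract argumentation. \emph{Proc.\ COMMA}, 2010.
\bibitem{BDKT97} A.~Bondarenko, P.~M.~Dung, R.~Kowalski and F.~Toni. An abstract, argumentation-theoretic approach to default reasoning. \emph{Artificial Intelligence} 93, 1997.
\bibitem{Cam14} M.~Caminada. Strong admissibility revisited. \emph{Proc.\ COMMA}, 2014.
\bibitem{CF26} M.~Cramer and T.~Friese. Satisfying rationality postulates of structured argumentation through deductive support -- technical report. arXiv:2604.21515, 2026.
\bibitem{Dung95} P.~M.~Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77, 1995.
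\bibitem{HA24} J.~Heyninck and O.~Arieli. Semantics for non-flat assumption-based argumentation, revisited. \emph{Proc.\ IJCAI}, 2024.
\end{thebibliography}

\appendix

\section{Omitted Proofs of Section~\ref{sec:reduct}}

\begin{proof}[Proof of Lemma~\ref{lem:reduct}]
(1) A link of $G$ with tail in $Q$ comes from a link $(T,h)$ of $F$ with $T\subseteq C\cup Q$, and every such link of $F$ is live. If $(T,h)$ is a support, then $h\in C\cup Q$ by liftability. So $Q$ is closed in $G$ and contains the tail of no constraint. The attacks of $G$ with tail in $Q$ are therefore exactly those induced by attacks of $F$ with tail in $C\cup Q$ and head in $A^E$. As $\emptyset$ is liftable, $G$ is fact-free.

(2) Let $D$ be a move from $C\cup Q$ and put $Y=D\setminus C$. Since $D\supseteq C$ does not attack $Y\setminus Q$, we have $Y\subseteq A^E$. So $Y$ is liftable, and by (1) it is a move from $Q$ in $G$.

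Conversely, let $Y$ be a move from $Q$ in $G$, and let $(T,h)\in S$ with $T\subseteq C\cup Y$. This support is live. If $h\in A^E$, then $h\in Y$ because $Y$ is closed in $G$. Suppose $h\in O$. As $C\cup Q$ is closed and avoids $O$, there is $t\in T\cap(Y\setminus Q)$. Then $Y$ attacks $t$ through the constraint $(T\setminus C,t)$, a contradiction. Hence $Y$ is liftable, and by (1) $C\cup Y$ does not attack $Y\setminus Q$.

(3) The set $Q=\cl_G(P)$ is a move from $\emptyset$ in $G$. By (2), $C\cup Q$ is closed, so it contains $D=\cl_F(E\cup P)$. Then $D\setminus C$ is liftable and contains $P$, so it contains $Q$ by (1). Thus $D=C\cup Q$. The formula for $N_F$ follows from $P\subseteq Q$ and $Q\cap K=\emptyset$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:defense}}

\begin{lemma}\label{lem:basic}
Let $E\subseteq A$.
\begin{enumerate}
\item If $E\subseteq E'$, every set surviving $E'$ survives $E$. Survival, $\Gamma^\circ(E)$ and $\Phi(E)$ depend on $E$ only through $\cl(E)$.
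\item If $E$ is closed and conflict-free, a closed set survives $E$ iff $E$ does not attack it. Hence $\Gamma^\circ(E)=\Gamma(E)$.
\item If $E$ is coherent, $X$ survives $E$, and $Y$ is closed with $Y\setminus X\subseteq\Gamma^\circ(E)$, then $Y$ survives $E$.
\item If $X\supseteq E$ survives $E$, then so does every move from $X$.
\item Let $E$ be coherent, $a\in\Phi(E)$, $D=\cl(E\cup\{a\})$ and $U=\{a\}\cup(D\setminus\cl(E))$. Then $U\subseteq\Gamma^\circ(E)$, the set $D$ survives $E$, and $N(E\cup\{a\})=N(E)\cup U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is immediate from the definitions. In (2), $K\subseteq E$, so $E$ attacks no fact. In (3), $\cl(E)$ survives $E$ and hence does not attack $\Gamma^\circ(E)$; it does not attack $X\setminus K$ either. In (4), a move $D$ from $X$ contains $\cl(E)$ and does not attack $D\setminus X$, so neither does $\cl(E)$. For (5), take $X=\cl(E)$ in the definition of $\Phi$ and apply (3). The last equation uses $K\subseteq\cl(E)$.
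\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fl}]
(1) By Lemma~\ref{lem:basic}(1), enlarging $E$ enlarges $\Gamma^\circ(E)$ and leaves fewer contexts $X$ to check. If $F$ is flat, then $K=\emptyset$ and $\cl$ is the identity, so $\Phi=\Gamma^\circ=\Gamma$.

(2) If $E$ is $\Phi$-admissible, then $\cl(E)$ survives $E$ and so does not attack $N(E)\supseteq E$. The second claim follows from Lemma~\ref{lem:basic}(2), as $N(E)=E$ for closed $E$.

(3) The set $K$ survives $\emptyset$, and $N(\emptyset)=\emptyset$. Let $E\in\adm_\Phi(F)$, $a\in\Phi(E)$ and $D=\cl(E\cup\{a\})$. Lemma~\ref{lem:basic}(5) gives
\[
D\setminus K\ \subseteq\ N(E\cup\{a\})\ \subseteq\ \Gamma^\circ(E)\ \subseteq\ \Gamma^\circ(E\cup\{a\}).
\]
Since $D$ survives $E$, it does not attack $\Gamma^\circ(E)$, hence not $D\setminus K$. So $E\cup\{a\}$ is also coherent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greatest}]
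Condition \p{D1} for $\Phi$ is Proposition~\ref{prop:fl}(1). The deletions in \p{D2} change neither the closure operator nor $E^+$. So the same sets survive $E$, and $\Gamma^\circ(E)$ and $\Phi(E)$ can only grow. In \p{D3}, $E\cup\{a\}$ is $\Phi$-admissible and contains $K$, so its commitments are its whole closure. That closure is then $\Phi$-admissible and closed, hence admissible.

Now let $\delta$ satisfy \p{D1}--\p{D3}, let $E\in\adm(F)$ and let $a\in\delta_F(E)$. We use Lemma~\ref{lem:basic}(2) throughout. Let $X\supseteq E$ survive $E$, let $h\in\cl(X\cup\{a\})\setminus X$, and suppose $h\notin\Gamma^\circ(E)$. Then there are a closed set $Z$ that $E$ does not attack and an attack $(T,h)$ with $T\subseteq Z$.

Obtain $F'$ from $F$ by deleting all attacks except $(T,h)$ and those with tail in $E$. The heads of the remaining attacks lie in $E^+\cup\{h\}$, which is disjoint from $X$. Hence $X\in\adm(F')$. By \p{D2} and \p{D1}, $a\in\delta_{F'}(X)$. By \p{D3}, some $B\in\adm(F')$ contains $X\cup\{a\}$. As $B$ is closed, $h\in B$, so $B$ attacks $Z$ in $F'$. No attack with tail in $E$ hits $Z$, so $B$ uses $(T,h)$. Then $B$ attacks its own member $h$, a contradiction.

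It remains to see that $a\in\Gamma^\circ(E)$. If $a\in E$, this holds by admissibility. Otherwise it is the case $X=E$, $h=a$ of what we just proved.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:strong}}

By Proposition~\ref{prop:fl}(3) and induction, $\adm^s_\Phi(F)\subseteq\adm_\Phi(F)$. In particular, strongly $\Phi$-admissible sets are coherent and conflict-free.

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Let $a_1,\dots,a_n$ be a witnessing list for $E$. Put $E_i=\{a_1,\dots,a_i\}$ and $X_i=\cl(X\cup E_i)$. We show by induction that $X_i\setminus X\subseteq\Gamma^\circ(E)$. By Lemma~\ref{lem:basic}(3), this implies that $X_i$ survives $E$. The case $i=0$ holds as $X_0=X$. If the claim holds for $i$, then $X_i$ survives $E_i$ and contains it. Since $a_{i+1}\in\Phi(E_i)$, we get $X_{i+1}\setminus X_i\subseteq\Gamma^\circ(E_i)\subseteq\Gamma^\circ(E)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smod}]
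Let $C=\cl(E)$ and $G=F^E$. By induction along a witnessing list for $E'$, it suffices to show the following: if $P\in\adm^s_\Phi(G)$ and $H=E\cup P\in\adm^s_\Phi(F)$, then $\Phi_G(P)\subseteq\Phi_F(H)$.

As $G$ is fact-free and $P$ is coherent, $Q=\cl_G(P)$ is conflict-free in $G$. By Lemma~\ref{lem:reduct}(3), $\cl_F(H)=C\cup Q$. In particular, $Q$ is liftable.

\emph{Step 1: if $X\supseteq H$ survives $H$ in $F$, then $X\setminus C$ is liftable, contains $P$, and survives $P$ in $G$.} We have $K\subseteq C\subseteq X$, and $C\cup Q$ does not attack $X\setminus C$. So $X\setminus C\subseteq A^E$, and this set is liftable. By Lemma~\ref{lem:reduct}(1), it is closed in $G$ and $Q$ does not attack it there.

\emph{Step 2: $\Gamma^\circ_G(P)\subseteq\Gamma^\circ_F(H)$.} Suppose $h\in A^E$ is attacked in $F$ by a set $Z$ that survives $H$. By Lemma~\ref{lem:absorb}, $X=\cl_F(Z\cup H)$ survives $H$. By Step~1 and Lemma~\ref{lem:reduct}(1), $X\setminus C$ survives $P$ and attacks $h$ in $G$. So $h\notin\Gamma^\circ_G(P)$.

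\emph{Step 3.} Let $a\in\Phi_G(P)$. By Step~2, $a\in\Gamma^\circ_F(H)$. Let $X\supseteq H$ survive $H$, and put $Y=\cl_G((X\setminus C)\cup\{a\})$. By Step~1 and robust defense in $G$, we have $Y\setminus X\subseteq\Gamma^\circ_G(P)$. By Lemma~\ref{lem:basic}(3), $Y$ survives $P$, so it does not attack $Y\setminus X$ in $G$. Thus $Y$ is a move from $X\setminus C$, and $C\cup Y$ is closed in $F$ by Lemma~\ref{lem:reduct}(2). With Step~2,
\[
\cl_F(X\cup\{a\})\setminus X\ \subseteq\ Y\setminus X\ \subseteq\ \Gamma^\circ_F(H).
\]
Hence $a\in\Phi_F(H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We noted \p{S} above. Property \p{F}, and with it \p{WF}, holds by definition. Conservativity follows from Proposition~\ref{prop:fl}(1) and conflict-freeness.

Since $\Phi$ is monotone, two witnessing lists can be concatenated, dropping repetitions. So $\adm^s_\Phi(F)$ contains $\emptyset$ and is closed under unions. Every subset of $A$ thus has a greatest strongly $\Phi$-admissible subset, which gives \p{URM} and \p{UM}.

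Let $E_\Phi$ be the greatest strongly $\Phi$-admissible set. Monotonicity gives $E_\Phi\subseteq\Phi(E_\Phi)$, and \p{F} gives the reverse inclusion. Any $B$ with $\Phi(B)\subseteq B$ contains $E_\Phi$, by induction along a witnessing list. So $E_\Phi$ is the least fixed point of $\Phi$ and the only complete, preferred and grounded extension of the family. This gives \p{NE}, \p{SR} and \p{MC}. It also gives \p{CC}, since each $B\in\com(F)$ satisfies $\Phi(B)\subseteq\Gamma^\circ(B)=\Gamma(B)=B$.

Proposition~\ref{prop:smod} is \p{M} for $\adm^s_\Phi$. For the other three semantics we have $E=E_\Phi$, and the proposition forces $E'=\emptyset$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Let $J$ be the set of attacked facts. For $E\in\adm^s_\Phi(F)$, put $E^*=E\cup(\cl(E)\setminus J)$. Each member of $E^*$ is in $N(E)$ or is unattacked, so it is in $\Gamma^\circ(E)$. It also lies in every closed superset of $E$, so it is in $\Phi(E)$. Hence $E^*$ is strongly $\Phi$-admissible, and it is almost closed.

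It follows that the greatest strongly $\Phi$-admissible subset of any closed set is almost closed. This gives \p{URM} and shows that $E_\Phi$ remains an extension. Then \p{WF}, \p{UM}, \p{NE}, \p{SR} and \p{MC} follow, while \p{S}, \p{CC} and conservativity are inherited. In \p{M}, the set $E'$ is closed in the fact-free reduct. So $\cl(E\cup E')=\cl(E)\cup E'$ by Lemma~\ref{lem:reduct}(3), and $E\cup E'$ is almost closed.

Finally, let $J=\emptyset$, and let $E$ be closed and strongly $\Phi$-admissible, with prefixes $E_0,\dots,E_n$ of a witnessing list. Each $\cl(E_i)$ is conflict-free, so $\cl(E_{i+1})\setminus\cl(E_i)\subseteq\Gamma(\cl(E_i))$ by Lemma~\ref{lem:basic}(1), (2) and (5). Also $\cl(E_0)=K\subseteq\Gamma(\emptyset)$. Listing $E$ layer by layer shows $E\in\adm^s(F)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:literal}]
Let $E\in\adm^s_\Phi(F)$, $C=\cl(E)$ and $G=F^E$, and let $G'$ be the reduct formed with $C^+$. Both reducts have the same arguments. By coherence, $C\cap C^+\subseteq K$. So if the tail of a link $(T,h)$ avoids $O$, then the tail of the link $(T\setminus K,h)$ avoids $C^+$, and the two tails agree outside $C$. Hence $G'$ is $G$ with some additional constraints.

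If $P\in\adm^s_\Phi(G')$, then $\cl_{G'}(P)$ is conflict-free, so it contains the tail of no constraint. By \p{D2}, $\Phi_{G'}(P)\subseteq\Phi_G(P)$. Induction gives $\adm^s_\Phi(G')\subseteq\adm^s_\Phi(G)$. As $G$ and $G'$ have the same closed sets, \p{M} follows for the admissible sets of both families. For the other semantics, $E=E_\Phi$ again forces $E'=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conp}]
We have $a\notin E_\Phi$ iff some $B$ with $a\notin B$ satisfies $\Phi(B)\subseteq B$. Guess $B$ and, for each $b\notin B$, a witness for $b\notin\Phi(B)$. A witness consists of a surviving attacker and at most one context $X$. Closures and attacks are computable in polynomial time for both kinds of input, so the problem is in coNP.

For hardness, let $\varphi$ be a CNF formula with clauses $c_1,\dots,c_m$, where $m\ge1$. The arguments are the literals over its variables, the clauses, and two further arguments $a$ and $h$. The only attack is $(\{h\},h)$. The supports are
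\[
(\{v,\neg v\},h),\qquad(\{a,\ell\},c_j)\text{ for }\ell\in c_j,\qquad(\{c_j\},a),\qquad(\{c_1,\dots,c_m\},h),
\]
for all variables $v$ and all $j$. Every closed set survives $\emptyset$, and $\Gamma^\circ(\emptyset)=A\setminus\{h\}$. So an argument $x\ne h$ lies outside $\Phi(\emptyset)$ iff some closed $X$ has $h\in\cl(X\cup\{x\})\setminus X$.

For $x=a$, such an $X$ omits $a$ and $h$, so it is a consistent set of literals. It must meet every clause. Thus $a\in\Phi(\emptyset)\subseteq E_\Phi$ if $\varphi$ is unsatisfiable. If $\varphi$ is satisfiable, a satisfying assignment is such an $X$ for $a$ and for each $c_j$. For a literal, take the singleton of its complement. Then $\Phi(\emptyset)=\emptyset$, so $E_\Phi=\emptyset$.

Reading the links as rules gives an ABAF with the same closed sets, which attack the same arguments. So hardness holds for ABAFs too.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:weak}}

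Two consequences of Definition~\ref{def:weak} are used repeatedly.
\begin{itemize}
\item[(i)] If $E\in\adm^w_\Phi(F)$ and $C\subseteq\cl(E)$ is closed, then $\cl(E)\in W(C)$, because $\cl(E)\setminus C\subseteq N(E)$.
\item[(ii)] If $G$ is fact-free, then $P\in\adm^w_\Phi(G)$ iff $\cl_G(P)\in W_G(\emptyset)$.
\end{itemize}
Moreover, $N(\emptyset)=\emptyset$ gives $\emptyset\in\adm^w_\Phi(F)$. A maximal weakly $\Phi$-admissible set weakly $\Phi$-defends no proper superset, so it is weakly $\Phi$-complete. By finiteness, \p{NE}, \p{SR} and \p{MC} hold on all BSAFs.

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
(1) We use induction on $|A\setminus D|$, for all $C$ at once. Let $D'\in W(D)$. If $D'=D$, we are done. Otherwise $W(D')\subseteq W(D)$ by induction. A member of $W(D')$ does not attack $D'\setminus D$, as $D'\in W(D)$. It does not attack $D\setminus C$, as it lies in $W(D)$ and $D\in W(C)$. So $D'\in W(C)$.

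(2) We use induction on $|A^E\setminus Q|$. By Lemma~\ref{lem:reduct}(2), it suffices to show that a move $Y\ne Q$ from $Q$ is in $W_G(Q)$ iff $C\cup Y\in W_F(C\cup Q)$. Such a $Y$ is liftable, so $W_F(C\cup Y)=\{C\cup Y'\mid Y'\in W_G(Y)\}$ by induction. Each of these $Y'$ is liftable. By Lemma~\ref{lem:reduct}(1), it attacks $Y\setminus Q$ in $G$ iff $C\cup Y'$ does so in $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(1) We use induction on $|A|$. Both collections consist of closed, conflict-free sets, so let $E$ be such a set. If $E=\emptyset$, it belongs to both. Otherwise $G=F^E$ has fewer arguments, and $\adm^w(G)=W_G(\emptyset)$ by induction and (ii). Lemma~\ref{lem:safe}(2) gives
\begin{equation}\label{eq:W}
W_F(E)=\{E\cup E'\mid E'\in\adm^w(F^E)\}.
\end{equation}
Since $N(E)=E$, the two definitions impose the same condition on $E$. With (1) established, the same argument gives \eqref{eq:W} also when $E=\emptyset$ is closed.

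(2) Let $X$ be the union of $N(E)$ and the uncontested facts. Then $\cl(X)=\cl(E)$ and $N(X)=X$. By (i) and Lemma~\ref{lem:safe}(1), $W(\cl(E))\subseteq W(K)$. So no member of $W(\cl(E))$ attacks $X$. Hence $X\in\adm^w_\Phi(F)$, and $E$ weakly $\Phi$-defends $X$. Since $X\setminus E$ contains no contested fact, completeness gives $X=E$.

(3) By \p{SR}, (2) and (1), we have $\pref^w_\Phi(F)\subseteq\com^w_\Phi(F)\subseteq\adm^w(F)\subseteq\adm^w_\Phi(F)$. So the last two collections have the same maximal members.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wmod}]
Let $E\in\adm^w_\Phi(F)$, $C=\cl(E)$ and $G=F^E$. Safe moves and their attacks on $A^E$ are translated between $F$ and $G$ by Lemmas~\ref{lem:safe}(2) and~\ref{lem:reduct}(1).

\emph{Admissible.} Let $E'\in\adm^w_\Phi(G)$ and $Q=\cl_G(E')$. By (ii), $Q\in W_G(\emptyset)$, so $Q$ is conflict-free in $G$ and $C\cup Q\in W_F(C)$. By Lemma~\ref{lem:reduct}(3), $\cl(E\cup E')=C\cup Q$ and $N(E\cup E')=N(E)\cup Q$. Members of $W_F(C\cup Q)$ do not attack $Q$. By Lemma~\ref{lem:safe}(1) they lie in $W_F(C)$, so they do not attack $N(E)$ either. Thus $E\cup E'\in\adm^w_\Phi(F)$.

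Conversely, let $E'\subseteq A^E$ and $E\cup E'\in\adm^w_\Phi(F)$. By (i), $\cl(E\cup E')=C\cup Y$ for some $Y\in W_G(\emptyset)$. Then $\cl_G(E')\subseteq Y$ is conflict-free, so it equals $Y$ by Lemma~\ref{lem:reduct}(3). Now apply (ii).

\emph{Preferred.} If $E$ is maximal, the admissible case forces $E'=\emptyset$.

\emph{Complete.} Let $E\in\com^w_\Phi(F)$ and $Q\in\com^w_\Phi(G)$. As $G$ is fact-free, $Q$ is closed by Proposition~\ref{prop:compare}(2). So $E\cup Q$ is weakly $\Phi$-admissible with closure $C\cup Q$. Suppose it weakly $\Phi$-defends $X$, where $X\subseteq X'\in\adm^w_\Phi(F)$.

By (i), $Y'=\cl(X')\setminus C$ lies in $W_G(\emptyset)$, hence in $\adm^w_\Phi(G)$. The set $Y=\cl(X)\setminus C$ satisfies $Q\subseteq Y\subseteq Y'$. It is liftable, hence closed in $G$. Since $Y\subseteq N_F(X)$, no member of $W_F(C\cup Q)$ attacks $Y$ in $F$, so no member of $W_G(Q)$ attacks it in $G$. Thus $Q$ weakly $\Phi$-defends $Y$ in $G$, and $Y=Q$. It follows that $X\setminus(E\cup Q)\subseteq C\setminus E$, which consists of contested facts by Proposition~\ref{prop:compare}(2).

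\emph{Grounded.} It suffices to show that $E\in\com^w_\Phi(F)$ implies $\emptyset\in\com^w_\Phi(G)$, for then $\grd^w_\Phi(G)=\{\emptyset\}$. Suppose $\emptyset$ weakly $\Phi$-defends $Y$ in $G$, where $Y\subseteq Y'\in\adm^w_\Phi(G)$. Then $E\cup Y\subseteq E\cup Y'\in\adm^w_\Phi(F)$. The set $\cl_G(Y)\subseteq\cl_G(Y')$ is conflict-free, so $N(E\cup Y)=N(E)\cup\cl_G(Y)$. No member of $W_F(C)$ attacks either part. Hence $E$ weakly $\Phi$-defends $E\cup Y$. As $Y$ contains no fact of $F$, completeness gives $Y=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:paradox}]
Let $F'$ be the framework after the deletion. Definition~\ref{def:weak} depends only on which sets are closed and which arguments these sets attack.

Suppose first that we delete a paradoxical link $(T,h)$ with $T\cap K\ne\emptyset$ from a regular BSAF. Each fact $k$ has a support with tail in $K$, so $(\emptyset,k)\in S$ by regularity. These supports and the link $(T\setminus K,h)$ remain in $F'$. Hence $F$ and $F'$ have the same closed sets, and these attack the same arguments.

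In the remaining case of (1), let $T$ be the tail of the deleted link. In case (2), let $T=\{a\}$. Call a closed set \emph{small} if it does not contain $T$. Then $K$ is small. Both frameworks have the same small sets and agree on the attacks of small sets on members of small sets. The closure of a subset of a small set is its least small superset, so it is the same in both frameworks. In particular, they have the same facts.

In either framework, a move $D$ from a small set $C$ is small. Otherwise $T\subseteq D$, and there is $t\in T\setminus C$. In case (2), this is impossible in $F'$, and in $F$ it makes $D$ attack $t=a$. In case (1), $D$ attacks $t$ through a witness $(T',t)$ of paradoxicality. This witness is not the deleted link: for an attack, $(T',t)=(T,h)$ would give $h\in T'$. So $D$ attacks $D\setminus C$, a contradiction.

By induction, $W_F(C)=W_{F'}(C)$ for all small $C$, and these collections consist of small sets. By (i), every weakly $\Phi$-admissible set of either framework has its closure in $W(K)$, so that closure is small. Hence weak $\Phi$-admissibility, weak $\Phi$-defense and the contested facts coincide in $F$ and $F'$.
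\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We have already shown \p{NE}, \p{SR}, \p{MC}, \p{M} and \p{PRS}. The BSAF of $\D{\downarrow_{\mathcal A\setminus\{a\}}}$ arises from $F_\D$ by deleting $a$ and all links involving it. So the claim on \p{PA} is Proposition~\ref{prop:paradox}(2).

\p{L}. Let $E\in\adm(F)\subseteq\adm_\Phi(F)$. By Lemma~\ref{lem:basic}(4), each member of $W(E)$ survives $E$. So it does not attack $N(E)\subseteq\Gamma^\circ(E)$.

\p{F}. Let $E\in\adm^w_\Phi(F)$, $a\in\Phi(E)$ and $C=\cl(E)$. Since $E$ is coherent, we can take $D$ and $U$ as in Lemma~\ref{lem:basic}(5). The set $D$ survives $E$, and by Lemma~\ref{lem:basic}(4) so does every member of $W(D)$. Hence no member of $W(D)$ attacks $U\supseteq D\setminus C$. Thus $D\in W(C)$, and $W(D)\subseteq W(C)$ by Lemma~\ref{lem:safe}(1). So no member of $W(D)$ attacks $N(E)$ either. As $N(E\cup\{a\})=N(E)\cup U$, we get $E\cup\{a\}\in\adm^w_\Phi(F)$.

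\emph{Conservativity.} Let $F$ be flat. Then $\Phi=\Gamma$, there are no facts, and $\adm^w_\Phi(F)=\adm^w(F)$ by Proposition~\ref{prop:compare}(1). It remains to compare the two notions of weak defense for $E\in\adm^w(F)$ and $X\supseteq E$. By \eqref{eq:W}, weak $\Phi$-defense implies weak defense.

Conversely, let $E$ weakly defend $X$. A member of $W(E)$ is not attacked by $E$ and has the form $E\cup E'$ with $E'\in\adm^w(F^E)$, so it cannot attack $X$. If some attacker of $X$ is not attacked by $E$, then $X$ lies in a weakly admissible set by definition. Otherwise $X\subseteq\Gamma(E)=\Phi(E)$, and $X$ is weakly admissible by repeated use of \p{F} and monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classify}]
($\Rightarrow$) Let $\D$ be the ABAF of Example~\ref{ex:one} with the additional rule $\overline c\leftarrow c$. Consider a conservative family that satisfies \p{PA}. The BSAF of $\D{\downarrow_{\{a,b,g\}}}$ is flat, and its only attack is $(\{b\},a)$. So $\adm^x(\D)$ consists of the subsets of $\{b,g\}$.

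The set $\{g,a\}$ is admissible in $\D$, so \p{L} fails. The reduct $F_\D^{\{g\}}$ is flat, with arguments $a,b$, the attack $(\{b\},a)$ and the constraint $(\{b\},b)$. There $\{a\}$ is weakly admissible. Since $\{g\}\in\adm^x(\D)$ and $\{g,a\}\notin\adm^x(\D)$, \p{M} fails too.

($\Leftarrow$) If $\mathcal P$ omits \p{PA}, use Theorem~\ref{thm:weak}. Otherwise $\mathcal P$ omits \p{L} and \p{M}. Evaluate each BSAF $(A,R,S)$ by the weak $\Phi$-family of the flat BSAF $(A,R,\emptyset)$, using the defense operator of the latter. By Theorem~\ref{thm:weak}, this family is conservative and satisfies \p{F}, \p{NE}, \p{SR}, \p{MC} and \p{PRS}. It satisfies \p{PA} by Proposition~\ref{prop:paradox}(2), as every set is closed in $(A,R,\emptyset)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Let $F'$ consist of an attack cycle $x_1\to x_2\to x_3\to x_1$ and an argument $k$ with the support $(\emptyset,k)$ and the attack $(\{k\},k)$. Obtain $F$ by adding the paradoxical attack $(\{k\},x_1)$. Suppose a family as in the statement exists. By \p{PRS}, $\adm^x(F)=\adm^x(F')$. By conflict-freeness, its only possible members are $\emptyset$ and the singletons $\{x_i\}$.

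The reduct of $F'$ by $\{x_i\}$ consists of the unattacked predecessor of $x_i$. If $\{x_i\}$ were an extension, \p{M} and conservativity would yield an extension with a conflict. So $\adm^x(F)=\{\emptyset\}$ by \p{NE}. But $F^\emptyset$ is the flat framework $x_2\to x_3$, so \p{M} gives $\{x_2\}\in\adm^x(F)$, a contradiction.
\end{proof}

\end{document}
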